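\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathpazo}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[The local price of change in repeated rent-or-buy]{The Local Price of Change\\
in Repeated Rent-or-Buy with Submodular Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study repeated rent-or-buy with many items. Each item accumulates history at its own rate,
history is paid as rent on every call, and a set $X$ of items can be reset at a price $K(X)$.
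Submodular prices cover discrete forms of TCP acknowledgment, joint replenishment and multi-level
aggregation with linear delay. For one item, Schiavo showed that the threshold rule loses $O(K)$
per change of rate against the optimum in hindsight. We ask whether, with many items, a change can
be paid for at the price of the items that changed. Let $V$ be the sum, over all calls, of the
price of the set of items whose rate changes. For every monotone submodular price we give a
deterministic online rule, with no restriction on its running time, that pays at most
$(1+\eps)\OPT+2^{O(1/\eps)}V$ for all $\eps\in(0,1]$ at once. The constants do not depend on the
number of items, the price, the rates or the horizon. The exponential is necessary: the
coefficient of $V$ must be $2^{\Omega(1/\eps)}$, even for randomized rules, on a path where only
the cheapest item changes. Submodularity cannot be dropped: for set cover prices, no constant
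multiple of $V$ suffices at ratio $1.01$.
\end{abstract}

\keywords{Online algorithms, rent-or-buy, multi-level aggregation, joint replenishment,
submodular costs, additive guarantees}

\maketitle

\section{Introduction}\label{sec:intro}

A session grows several histories at once. At call $t$, the history of each item $i$ in a finite
set $N$ grows by $a_{t,i}\ge0$. A schedule may then \emph{reset} any set $X\subseteq N$, at the
price $K(X)$, and it pays all the history that remains as \emph{rent}. An online rule knows $K$,
but it learns the increments one call at a time and is not told when the session ends. With one
item this is dynamic TCP acknowledgment \cite{dooly}. When the items sit in a rooted tree and
$K(X)$ is the weight of the subtree joining $X$ to the root, it is multi-level aggregation with
linear delay \cite{mla}, of which joint replenishment is the case of depth two \cite{jrp}. These
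prices are monotone and submodular. Throughout, the price function is fixed and the increments do
not depend on the schedule.

\subsection*{What is known.}
On arbitrary sessions no rule comes close to the cost $\OPT$ of the best schedule in hindsight.
For one item the optimal ratios are $2$ for deterministic rules \cite{dooly} and $\frac{e}{e-1}$
for randomized ones \cite{karlin}. Joint replenishment has a $3$-competitive algorithm \cite{jrp},
and trees of depth $D$ have an $O(D)$-competitive one \cite{ahmadian}. At the other extreme, when
the rates are constant forever, power-of-two policies are within about $2\%$ of optimal in
continuous time, for every monotone submodular price \cite{roundy, fz}.

Schiavo \cite{schiavo} connected the two extremes for one item. If the session consists of $P$
runs of constant rate, the threshold rule pays at most $\OPT+(2P-1)K$. So the loss is governed by
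the changes in the input, and each change costs a bounded number of resets.

\subsection*{Our result.}
With many items it is easy to lose at most $2K(N)$ per change: reset everything and plan again
(Proposition~\ref{prop:global}). In a large system this says little. Some item changes at almost
every call, and each such change is billed as if the whole system had changed. We want to bill a
change at the price of the items involved. Put $a_0=0$, and define the \emph{variation} of a
session $S$ by
\[
 V(S)=\sum_{t=1}^T K(\Delta_t),\qquad \Delta_t=\{i\in N: a_{t,i}\ne a_{t-1,i}\}.
\]
For one item, $V\le PK$. On a tree, a change at one vertex adds only the weight of its path to the
root. We determine how well a rule can do in terms of $V$. Write $C_\pi(S)$ for the cost of a rule
$\pi$.

\begin{thm}[Main Theorem]\label{thm:main}
There are absolute constants $c_0,c_1,c_2,\eps_0>0$ for which the following hold.
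\begin{enumerate}[nosep]
\item For every monotone submodular price there is a deterministic rule $\pi$ that pays nothing
      when $V=0$, and otherwise pays
      \[
       C_\pi(S)\;\le\;\OPT+c_0\Bigl(V+\frac{\OPT}{\log_2(2+\OPT/V)}\Bigr).
      \]
      In particular, for every session $S$ and every $\eps\in(0,1]$,
      \[
       C_\pi(S)\;\le\;(1+\eps)\,\OPT(S)+2^{c_1/\eps}\,V(S).
      \]
\item For every $\eps\in(0,\eps_0]$ there is a price on a weighted path such that, for every
      randomized rule $\pi$, some session $S$ satisfies
      \[
       \E\,C_\pi(S)\;>\;(1+\eps)\,\OPT(S)+2^{c_2/\eps}\,V(S).
      \]
      In this session, only the cheapest item changes its rate after the first call.
\end{enumerate}
\end{thm}

Thus the ratio tends to $1$ as $\OPT/V$ grows, at a speed that does not depend on the size, the
depth or the weights of the system. That speed is $1/\log(\OPT/V)$, and part~(2) shows that the
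logarithm cannot be replaced by a function of larger order. For one item the speed is
$V/\OPT$ by \cite{schiavo}, so the interaction between items makes a change exponentially more
expensive. The bound extends to rates that drift at every call, with each change weighted by its
relative size (Remark~\ref{rem:drift}).

\medskip
The theorem concerns information, and its constants are large. For fixed $\eps$ and a tree price,
a rule with the second guarantee of part~(1) runs in polynomial time (Remark~\ref{rem:time}). We
claim no running time in general. When $V$ is comparable to $\OPT$, or larger, the theorem does not
improve on competitive analysis.

\subsection*{The proof.}
The price can be divided into \emph{shares}, one for each item, and a share gives its item a
natural period. We show that a change on a set $\Delta$ moves the shares, and the marginal prices
seen at the various time scales, by $O(K(\Delta))$ \emph{in total over all scales}. The rule cuts
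time into nested windows, each containing $2^{O(1/\eps)}$ shorter ones. In each window it follows
an optimal plan for the items whose periods belong to that scale. Separating the scales is costly
only for items whose periods are near a window length, and the lengths rotate so that this happens
rarely.

For the lower bound, consecutive items on a path have natural periods in ratio $\sqrt6$. A good
schedule must round these ratios alternately to $2$ and $3$, and there are two ways to do so. The
choice is rigid along the whole path, so it must be kept for a full period of the slowest item.
The fastest item, whose changes are almost free, decides which choice was right.

\subsection*{Is submodularity needed?}
It cannot be weakened to subadditivity. With set cover prices, a cheap item can switch a discount
for all the others on and off. No constant multiple of $V$ then pays for the loss, even at ratio
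$1.01$ (Theorem~\ref{thm:cover}). Table~\ref{tab:price} collects the bounds.

\begin{table}[h]
\centering\small
\caption{The additive term that goes with a given ratio. Here $P$ counts the runs of the vector of
rates. The upper bounds are deterministic, and the lower bounds hold for randomized
rules.}\label{tab:price}
\begin{tabular}{@{}llll@{}}
\toprule
price & ratio & sufficient & necessary in the worst case\\
\midrule
one item   & $1$      & $(2P-1)K$ \cite{schiavo} & \\
submodular & $1$      & $2P\,K(N)$ (Prop.~\ref{prop:global}) & $\Omega(P\,K(N))$ (Rem.~\ref{rem:exact})\\
submodular & $1+\eps$ & $2^{O(1/\eps)}V$ (Sec.~\ref{sec:upper}) & $2^{\Omega(1/\eps)}V$ (Sec.~\ref{sec:sharp})\\
set cover  & $1.01$   & $2P\,K(N)$ (Prop.~\ref{prop:global}) & not $O(V)$ (Thm.~\ref{thm:cover})\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work.}
The idea of charging the loss against the unrestricted optimum to the changes of rate is due to
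Schiavo \cite{schiavo}, whose bound is stronger than ours for one item. Harada, Kawase and Sumita
\cite{harada} combine competitive and regret guarantees for acknowledgment, with regret measured
against given online algorithms. For Poisson arrivals with known constant rates, Mari et al.\
\cite{mari} obtain a constant ratio of expectations on trees, and Lu, Ren and Liu \cite{lu} obtain
a ratio below $2.111$ for coverage prices. Their inputs are random and stationary, while ours are
adversarial and may change. Offline, Segev \cite{segev} gives an approximation scheme for joint
replenishment with constant rates. Federgruen and Tzur \cite{ft} partition the horizon to come
within $1+\eps$ for joint replenishment with time-varying data, assuming uniform bounds on some
parameters. Cheung et al.\ \cite{cheung} study the offline problem with submodular prices.

We borrow three tools. The shares are Fujishige's lexicographically optimal base \cite{fujishige},
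and such cost allocations underlie the power-of-two policies of Federgruen and Zheng \cite{fz}.
Rotating the window lengths is a form of the shifting technique \cite{hm}. Separating scales and
recomputing lazily within each has a precedent in the dynamic matching algorithms of Gupta and
Peng \cite{gp}. Section~\ref{sec:model} fixes the model, Sections~\ref{sec:upper}
and~\ref{sec:sharp} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:cover}
treats set cover.

\section{Model and classical facts}\label{sec:model}

For a vector $a$ indexed by $N$ and a set $X\subseteq N$, we write $a(X)=\sum_{i\in X}a_i$.

\begin{defn}[Price]\label{def:price}
A \textbf{price} is a nondecreasing function $K\colon2^N\to[0,\infty)$ with $K(\emptyset)=0$ and
$K(X\cup Y)\le K(X)+K(Y)$. It is \textbf{submodular} if
$K(X\cup Y)+K(X\cap Y)\le K(X)+K(Y)$ for all $X,Y$. We put
\[
 K(X\mid A)=K(X\cup A)-K(A).
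\]
\end{defn}

If $K$ is submodular, then $K(X\mid A)$ is nonincreasing in $A$, and as a function of $X$ it is
again a submodular price.

\begin{defn}[Session, schedule and cost]\label{def:cost}
A \textbf{session} $S$ is a sequence $a_1,\dots,a_T\in[0,\infty)^N$, and $a_{t,i}$ is the
\textbf{rate} of item $i$ at call $t$. A \textbf{run} is a maximal interval of calls on which the
vector $a_t$ is constant. A \textbf{schedule} is a sequence $r_1,\dots,r_T\subseteq N$. Its
\textbf{history} starts from $h_0=0$, and its \textbf{cost} is given by
\[
 h_{t,i}=\begin{cases}0 & \text{if } i\in r_t,\\ h_{t-1,i}+a_{t,i} & \text{otherwise,}\end{cases}
 \qquad\quad C_r(S)=\sum_{t=1}^T\bigl(K(r_t)+h_t(N)\bigr).
\]
The least cost of a schedule is $\OPT(S)$.
\end{defn}

Here a reset call pays no rent on what it clears. This is the second of the two conventions in
\cite{schiavo}, and Remark~\ref{rem:other} covers the first. We use two facts without comment.
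Adding a set $X$ to $r_t$ raises the cost by at most $K(X)$ and raises no history. Restarting a
schedule from empty history at some call does not raise its later costs.

\begin{defn}[Rule]\label{def:rule}
A \textbf{rule} chooses $r_t$ as a function of $a_1,\dots,a_t$. A \textbf{randomized rule} is a
probability distribution over rules, and the session is chosen without seeing its outcome. The
\textbf{loss} of $\pi$ on $S$ is $C_\pi(S)-\OPT(S)$.
\end{defn}

\begin{prop}\label{prop:global}
For every price there is a rule whose loss on each session with $P$ runs is at most $2P\,K(N)$.
\end{prop}

\begin{proof}
Fix a vector of rates, and let $G(H)$ be the optimum for $H$ calls at these rates. In an optimal
schedule for a longer horizon, the first $H$ calls cost at most $G(H)+K(N)$. Otherwise we could
replace them by an optimal schedule for $H$ calls with $N$ added to its last reset. By K\H{o}nig's
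lemma, some infinite schedule has this property for every $H$. In each run the rule follows that
schedule, and it also resets $N$ at the first call of the run. The optima of the separate runs sum
to at most $\OPT(S)$.
\end{proof}

The first sentence of the next statement is Fujishige's theorem on the lexicographically optimal
base \cite{fujishige}, applied to the items of positive rate with weights $a_i$.

\begin{prop}\label{prop:shares}
Let $K$ be submodular and $a\in[0,\infty)^N$. There is a vector $k\ge0$ of \textbf{shares},
vanishing where $a$ does, such that $k(X)\le K(X)$ for all $X$, with equality for each of the sets
\[
 A(\lambda)=\{i: a_i>0,\ k_i\le\lambda a_i\},\qquad\lambda\ge0.
\]
Consequently:
\begin{enumerate}[nosep]
\item $A(\lambda)$ minimizes $K(X)-\lambda a(X)$ over $X\subseteq N$.
\item $K(A(\lambda)\mid X)\le k(A(\lambda)\setminus X)$ for every $X$.
\end{enumerate}
\end{prop}

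\begin{proof}[Proof of the consequences]
Write $A=A(\lambda)$. For (1), $K(X)-\lambda a(X)\ge\sum_i\min\{0,k_i-\lambda a_i\}$, with equality
at $X=A$. For (2), $K(A\mid X)\le K(A)-K(A\cap X)\le k(A)-k(A\cap X)$.
\end{proof}

We fix such shares for each $a$. The sets $A(\lambda)$ increase with $\lambda$. An item with share
$k_i$ and rate $a_i$, taken alone, would be reset with a period of order $\sqrt{k_i/a_i}$. So
$A(\lambda)$ should be read as the set of items with period at most about $\sqrt\lambda$. For
$\mu>0$ define the \textbf{marginal price at scale $\mu$} by
\[
 K^\mu(X)=\frac1\mu\int_\mu^{2\mu}K(X\mid A(\lambda))\,d\lambda .
\]
It is a submodular price, and
\begin{equation}\label{eq:sandwich}
 K(X\mid A(2\mu))\le K^\mu(X)\le K(X\mid A(\mu)).
\end{equation}
For the rates $a_t$ of a session we write $k_t$, $A_t(\lambda)$ and $K_t^\mu$.

\section{The upper bound}\label{sec:upper}

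Throughout this section $K$ is submodular. Most of the work goes into a rule with a parameter.

\begin{thm}\label{thm:param}
For every integer $m\ge2$ there is a rule $\pi_m$ such that every session satisfies
\[
 C_{\pi_m}(S)\le\Bigl(1+\frac{80}{m}\Bigr)\OPT(S)+27\cdot16^m\,V(S).
\]
\end{thm}

\subsection{What a change can move}

A change of one rate can affect every time scale. The following lemma bounds the sum of its
effects. The average in the definition of $K^\mu$ is needed here, because at a fixed $\lambda$ a
very small change can break a tie and move $A(\lambda)$ a long way.

\begin{lem}\label{lem:local}
Let $a$ and $\tilde a$ agree outside $\Delta$, and mark with a tilde the objects defined from
$\tilde a$.
\begin{enumerate}[nosep]
\item $\sum_{i\notin\Delta}|k_i-\tilde k_i|\le2K(\Delta)$.
\item There is a nondecreasing function $\phi\colon(0,\infty)\to[0,6K(\Delta)]$ such that,
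      whenever $0<2\mu\le\nu$ and $X\subseteq A(\nu)\cap\tilde A(\nu)$,
      \[
       |K^\mu(X)-\tilde K^\mu(X)|\le\phi(\nu)-\phi(\mu).
      \]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi_\lambda(X)=K(X)-\lambda a(X)$, a submodular function. Its minimizers among the supersets
of $\Delta$ are closed under union. Let $A^+(\lambda)$ be the largest one. Replacing $a$ by
$\tilde a$ changes $\psi_\lambda$ by a constant on these sets, so both vectors give the same
$A^+(\lambda)$. We omit the argument $\lambda$ when it is clear. By
Proposition~\ref{prop:shares}(1),
\[
 \psi_\lambda(A\cup A^+)\le\psi_\lambda(A^+)+\psi_\lambda(A)-\psi_\lambda(A\cap A^+)
 \le\psi_\lambda(A^+).
\]
Hence $A\subseteq A^+$, and likewise $\tilde A\subseteq A^+$.

The function $\lambda\mapsto\psi_\lambda(A^+)-\psi_\lambda(A)$ is a difference of two minima of
finitely many affine functions. It is nonnegative, it equals $K(\Delta)$ at $0$, and its derivative
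is $-a(A^+\setminus A)$ at all but finitely many points. Therefore
\begin{equation}\label{eq:integral}
 \int_0^\infty a(A^+\setminus A)\,d\lambda\le K(\Delta),
\end{equation}
and the same holds for $\tilde a$ and $\tilde A$.

(1) For $i\notin\Delta$, the number $|k_i-\tilde k_i|$ is $a_i$ times the measure of the set of
$\lambda$ for which $i$ lies in exactly one of $A$ and $\tilde A$. For such $\lambda$, the item lies
in $A^+\setminus A$ or in $A^+\setminus\tilde A$. Sum over $i$ and use \eqref{eq:integral} twice.

(2) Let $\lambda\in[\mu,2\mu]$. Since $A(\mu)\subseteq A$ and $A\cup X\subseteq A(\nu)$,
\[
 0\le K(X\mid A)-K(X\mid A\cup\Delta)=K(\Delta\mid A)-K(\Delta\mid A\cup X)
 \le K(\Delta\mid A(\mu))-K(\Delta\mid A(\nu)).
\]
Since $A\cup\Delta\subseteq A^+$ and $\psi_\lambda(A^+)\le\psi_\lambda(A\cup\Delta)$,
\[
 0\le K(X\mid A\cup\Delta)-K(X\mid A^+)\le K(A^+)-K(A\cup\Delta)\le2\mu\,a(A^+\setminus A).
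\]
Add the two lines and average over $\lambda\in[\mu,2\mu]$. This shows that $K^\mu(X)$ is within
$\chi(\nu)-\chi(\mu)$ of the average of $K(X\mid A^+)$, where
\[
 \chi(x)=K(\Delta)-K(\Delta\mid A(x))+2\int_0^x a(A^+\setminus A)\,d\lambda .
\]
The function $\chi$ is nondecreasing, and by \eqref{eq:integral} it takes values in
$[0,3K(\Delta)]$. The same argument compares $\tilde K^\mu(X)$ with the same average, through a
function $\tilde\chi$. Take $\phi=\chi+\tilde\chi$.
\end{proof}

\subsection{Phases}

Fix a session $S$, and abbreviate $\OPT=\OPT(S)$ and $V=V(S)$. For each item $i$ we divide the
calls with $a_{t,i}>0$ into intervals called \textbf{phases}. For a phase $I$, let $\alpha_I$ and
$k_I$ be the rate and the share of its item at its first call. A new phase starts at $t$ if
$i\in\Delta_t$, or if $k_{t,i}\notin[k_I/2,2k_I]$ for the phase $I$ that contains $t-1$. The
\textbf{period} and the \textbf{capped rate} of $I$ are
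\[
 p_I=\max\bigl\{\sqrt{k_I/\alpha_I},\,1/\sqrt2\bigr\},\qquad
 \beta_I=\min\{\alpha_I,2k_I\}=k_I/p_I^2 .
\]
All of this is known online. For $t\in I$ and $\theta\ge1$, the bounds $k_I/2\le k_{t,i}\le2k_I$
give
\begin{equation}\label{eq:member}
 i\in A_t(2p_I^2),\qquad\text{and}\qquad i\in A_t(4\theta^2)\ \Longrightarrow\ \theta\ge p_I/3 .
\end{equation}
The \textbf{capped session} $S^\flat$ has the rate $b_{t,i}=\beta_I$ on each phase $I$ of $i$, and
the rate $0$ elsewhere. Since $b_t\le a_t$, we have $\OPT(S^\flat)\le\OPT$. Shares and the sets
$A_t$ and $\Delta_t$ always refer to $S$. Summing over the phases of all items, put
\[
 Q=\sum_I k_I,\qquad\Phi=\sum_I\frac{k_I\,|I|}{p_I}.
\]

\begin{lem}\label{lem:phases}
The following hold:
\begin{enumerate}[nosep]
\item $Q\le5V$.
\item $\Phi\le4\,\OPT+2Q$.
\item For every schedule $r$, the schedule $(r_t\cup A_t(1))_t$ costs at most $C_r(S^\flat)$ on $S$.
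\end{enumerate}
\end{lem}

\begin{proof}
(1) The phases that start with a change of rate at call $t$ contribute
$k_t(\Delta_t)\le K(\Delta_t)$, so at most $V$ in all. Any other phase $I'$ follows a phase $I$ of
the same rate, and $k_{I'}\le2|k_{I'}-k_I|$. These differences sum to at most
$\sum_t\sum_{i\notin\Delta_t}|k_{t,i}-k_{t-1,i}|$, which is at most $2V$ by
Lemma~\ref{lem:local}(1).

(2) Take an optimal schedule. As $K(r_t)\ge k_t(r_t)$, we may charge each item its share whenever
it is reset. Cut a phase $I$ into blocks of $n=\lceil p_I\rceil\le2p_I$ calls, ignoring a shorter
last block. In each block the item is either reset, for a charge of at least $k_I/2$, or it pays
rent at least $\beta_In^2/2\ge k_I/2$. Hence $\OPT\ge\sum_I\frac{k_I}2\bigl(\frac{|I|}{2p_I}-1\bigr)$.

(3) If $i\notin A_t(1)$ then $b_{t,i}=a_{t,i}$, because either both vanish or
$\alpha_I<k_{t,i}\le2k_I$. So by induction the histories of the new schedule on $S$ are at most
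those of $r$ on $S^\flat$. By Proposition~\ref{prop:shares}(2), the extra price at call $t$ is at
most $k_t(A_t(1)\setminus r_t)$. Each $i\in A_t(1)\setminus r_t$ now pays no rent at this call,
whereas under $r$ it paid at least $b_{t,i}\ge k_{t,i}$.
\end{proof}

\subsection{Windows}

Let $M=2^m$. The windows do not depend on the session. Set $\theta_0(t)=1$, and for $\ell\ge1$ set
\[
 \theta_\ell(t)=M^\ell\,2^{e},\qquad\text{where } e\in\{0,\dots,m-1\}\text{ and }
 e\equiv\Bigl\lfloor\frac{t-1}{M^{\ell+2}}\Bigr\rfloor\pmod m .
\]
The \textbf{window} of \textbf{level} $\ell$ at call $t$ is the interval of the form
$\{j\theta+1,\dots,(j+1)\theta\}$ that contains $t$, where $\theta=\theta_\ell(t)$. The function
$\theta_\ell$ is constant on aligned blocks of $M^{\ell+2}$ calls, and the window lengths at levels
$\ell$ and $\ell+1$ divide $M^{\ell+2}$. So the windows of each level partition the positive
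integers. Moreover, a window $W$ of level $\ell\ge1$ is a union of windows of level $\ell-1$, its
\textbf{children}, which have a common length $\theta_W$. There are at least $2$ and at most
$M^2/2$ of them.

For $p\ge1/\sqrt2$, the \textbf{$p$-window} at $t$ is the shortest window of positive level that
contains $t$ and has length at least $p$. Equivalently, $W$ is a $p$-window if $|W|\ge p$ and
either $W$ has level $1$, or it has higher level and $\theta_W<p$. The $p$-windows partition the
positive integers, and each has length at most $M^2p$.

\begin{lem}\label{lem:windows}
Let $I$ be an interval of calls and $p\ge1/\sqrt2$.
\begin{enumerate}[nosep]
\item At most $9|I|/(mp)+M^3$ calls of $I$ end a window of positive level and of length at least
      $p/3$.
\item If $W(t)$ is the $p$-window at $t$, then
      $\sum_{t\in I}(\theta_{W(t)}-1)\le2p|I|/m+2M^2p^2$.
\end{enumerate}
\end{lem}

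\begin{proof}
Let $j\ge m$. The windows of length $2^j$ have level $\ell=\lfloor j/m\rfloor$. They fill one in
every $m$ consecutive blocks of $M^{\ell+2}\le M^22^j$ calls. So they cover at most
$|I|/m+M^22^j$ calls of $I$, and at most $|I|/(m2^j)+M^2$ of them end in $I$.

(1) Let $j_0$ be the least $j\ge m$ with $2^j\ge p/3$. The lengths $2^j$ with $j_0\le j<j_0+m$
account for at most $2|I|/(m2^{j_0})+mM^2$ calls. All longer windows end at multiples of
$M2^{j_0}$, and $I$ contains at most $|I|/(M2^{j_0})+1$ of these. Now use $m<M$.

(2) A nonzero term has $\theta_{W(t)}=2^j<p$ with $j\ge m$, and then $t$ is covered by a window of
length $2^j$. So the sum is at most $\sum_{2^j<p}2^j(|I|/m+M^22^j)$.
\end{proof}

\subsection{The rule}

From now on all windows have positive level, except when we speak of children. Let $W$ be a window
with first call $s\le T$. For $t\in W$ with $t\le T$, define the price
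\[
 K_{W,t}=\begin{cases}K & \text{if $W$ has level $1$},\\
 K_t^{\mu}\ \text{ with }\mu=2\theta_W^2 & \text{otherwise.}\end{cases}
\]
Let $B_{W,t}$ be the set of items whose phase $I$ at call $t$ contains $s-1$ and has $W$ as a
$p_I$-window. These items are \textbf{planned} at $t$. The set $B_{W,t}$ decreases with $t$, and at
each call an item belongs to at most one such set. The unplanned calls of a phase $I$ are exactly
those in the $p_I$-window that contains its first call.

The \textbf{plan} $(x_{W,t})_{t\in W}$ solves the following offline problem. The items are those of
$B_{W,s}$, they start with empty history and keep the rates $b_s$ throughout $W$, the price is
$K_{W,s}$, and resets are allowed only at the last calls of the children of $W$. The plan is a
schedule of least cost, and $\Pi_W$ is that cost. It can be computed at call $s$.

\begin{defn}[The rule $\pi_m$]\label{def:pim}
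Let the \textbf{flush} $F_t$ be $A_t(4|W|^2)$, where $W$ is the longest window that ends at $t$,
and let $F_t=\emptyset$ if there is none. Put
\[
 r_t=\Delta_t\cup F_t\cup\bigcup_{W\ni t}\bigl(x_{W,t}\cap B_{W,t}\bigr).
\]
At call $t$ the rule $\pi_m$ resets $r_t\cup A_t(1)$.
\end{defn}

An item that starts a new phase is thus dropped from its plan, and it waits for a flush. By
Lemma~\ref{lem:phases}(3), it suffices to bound $C_r(S^\flat)$.

We first record how the prices of a window move. Let $\phi_t$ be the function of
Lemma~\ref{lem:local}(2) for $a_{t-1}$ and $a_t$. Put
$\delta_{W,t}=\phi_t(2|W|^2)-\phi_t(2\theta_W^2)$, or $\delta_{W,t}=0$ if $W$ has level $1$, and let
$\delta_W$ be the sum of $\delta_{W,t}$ over the calls $t\le T$ of $W$. By \eqref{eq:member},
$B_{W,t}$ lies in both $A_{t-1}(2|W|^2)$ and $A_t(2|W|^2)$. Hence, for $t>s$,
\begin{equation}\label{eq:move}
 |K_{W,t}(X)-K_{W,t-1}(X)|\le\delta_{W,t}\qquad\text{for all }X\subseteq B_{W,t}.
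\end{equation}
For fixed $t$, the numbers $\delta_{W,t}$ telescope over the windows that contain $t$. So
\begin{equation}\label{eq:delta}
 \sum_W\delta_W\le6V .
\end{equation}

\begin{lem}\label{lem:alg}
$C_r(S^\flat)\le\sum_W\Pi_W+\frac{18}{m}\Phi+(1+6M^2)V+(3M^4+2M^3)Q$.
\end{lem}

\begin{proof}
We begin with the prices. By submodularity,
\[
 K(r_t)\le K(\Delta_t)+K(F_t)+\sum_{W\ni t}K(x_{W,t}\cap B_{W,t}\mid F_t).
\]
The first terms sum to $V$. For the second, $K(F_t)=k_t(F_t)$, so \eqref{eq:member} and
Lemma~\ref{lem:windows}(1) give
\[
 \sum_tK(F_t)\le\sum_I2k_I\Bigl(\frac{9|I|}{mp_I}+M^3\Bigr)=\frac{18}m\Phi+2M^3Q .
\]
For the third, suppose that $x_{W,t}\ne\emptyset$, so that $t$ ends a child of $W$. If $W$ has level
at least $2$, then $F_t\supseteq A_t(4\theta_W^2)$, and \eqref{eq:sandwich} gives
$K(\,\cdot\mid F_t)\le K_{W,t}$. At level $1$ this inequality is trivial. By \eqref{eq:move},
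\[
 K(x_{W,t}\cap B_{W,t}\mid F_t)\le K_{W,t}(x_{W,t}\cap B_{W,t})\le K_{W,s}(x_{W,t})+\delta_W .
\]
Each window has at most $M^2$ children. By \eqref{eq:delta}, the third terms therefore sum to at
most the prices of the plans plus $6M^2V$.

We turn to the rent. A \emph{gap} of item $i$ is a maximal interval of calls with $a_{t,i}>0$ and
$i\notin r_t$. Since $\Delta_t\subseteq r_t$, all rent is paid in gaps, each gap starts from empty
history, and $a_{t,i}$ is constant on a gap. By \eqref{eq:member}, an item in a phase $I$ is flushed
at the end of every window of length at least $p_I$.

Suppose that $i$ is planned at all calls of a gap. Then the gap lies in one phase $I$ and in one
$p_I$-window $W$. The call before $W$ belongs to $I$ and ends a $p_I$-window, so $i$ enters $W$ with
empty history. Up to the end of the gap, every reset of $i$ in the plan is carried out. So the rent
in the gap is at most the plan's rent for $i$ at the same calls.

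Assign every other gap $G$ to a phase $I$ of its item that meets $G$ and has the largest $k_I$.
The phases that meet $G$ have the same rate, so $I$ also has the largest period and the largest
capped rate among them. Hence $G$ contains no last call of a $p_I$-window. It follows that
$|G|\le M^2p_I$, and the rent in $G$ is at most $\beta_I|G|^2\le M^4k_I$. At most two gaps assigned
to $I$ are not contained in $I$. Each of the others contains an unplanned call of $I$, so they all
lie in the first $p_I$-window that meets $I$, and together they pay at most $M^4k_I$. The assigned
gaps thus pay at most $3M^4Q$.
\end{proof}

\begin{lem}\label{lem:opt}
$\sum_W\Pi_W\le\OPT+\frac2m\Phi+12M^2V+(M^4+2M^2)Q$.
\end{lem}

\begin{proof}
Let $r^\star$ be optimal for $S^\flat$. If $W$ ends at a call $t\le T$, let $Y_W=B_{W,t}$.
Otherwise let $Y_W=\emptyset$. Put $U_{W,t}=r^\star_t\cap Y_W$. We bound $\Pi_W$ by the cost of the
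schedule that resets $\bigcup_{t\in J}U_{W,t}$ at the end of each child $J$ of $W$.

We begin with the prices. Let $U^{\le t}$ be the union of the sets $U_{W,t'}$ over $t'\in J$ with
$t'\le t$. Subadditivity and \eqref{eq:move} give
\[
 K_{W,t}(U^{\le t})\le K_{W,t-1}(U^{\le t-1})+\delta_{W,t}+K_{W,t}(U_{W,t})
\]
at every call of $J$ after the first. Sum these inequalities, and apply \eqref{eq:move} again to
return from the last call of $J$ to the first call $s$ of $W$:
\[
 K_{W,s}\Bigl(\bigcup_{t\in J}U_{W,t}\Bigr)\le\sum_{t\in J}K_{W,t}(U_{W,t})+2\delta_W .
\]
The terms $2\delta_W$ add up to at most $12M^2V$ over all windows and children.

Now fix $t$, and let $W_\ell$ be the window of level $\ell$ at $t$. For $\ell'<\ell$, the items of
$Y_{W_{\ell'}}$ have period at most $|W_{\ell'}|\le\theta_{W_\ell}$, so they lie in
$A_t(2\theta_{W_\ell}^2)$ by \eqref{eq:member}. By \eqref{eq:sandwich},
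\[
 \sum_{\ell\ge1}K_{W_\ell,t}(U_{W_\ell,t})
 \le\sum_{\ell\ge1}K\Bigl(U_{W_\ell,t}\Bigm|\bigcup_{\ell'<\ell}U_{W_{\ell'},t}\Bigr)
 \le K(r^\star_t).
\]
So the remaining terms add up to at most the prices paid by $r^\star$.

We turn to the rent. An increment of an item of $Y_W$ pays rent in $W$ for at most $\theta_W-1$
more calls than it does under $r^\star$. The sets $Y_W\times W$ are disjoint, so no rent of
$r^\star$ is counted twice. By Lemma~\ref{lem:windows}(2), the additional rent is at most
\[
 \sum_I\beta_I\Bigl(\frac{2p_I|I|}m+2M^2p_I^2\Bigr)=\frac2m\Phi+2M^2Q .
\]
An item of $B_{W,s}\setminus Y_W$, in phase $I$ at call $s$, is never reset and pays at most
$\beta_I|W|^2\le M^4k_I$. In that case $W$ is the $p_I$-window that contains the last call of $I$,
so this happens at most once for each phase. Finally, $\OPT(S^\flat)\le\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
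Lemmas~\ref{lem:alg}, \ref{lem:opt} and~\ref{lem:phases} give
\begin{align*}
 C_{\pi_m}(S)&\le\OPT+\frac{20}m\Phi+(1+18M^2)V+(4M^4+2M^3+2M^2)Q\\
 &\le\Bigl(1+\frac{80}m\Bigr)\OPT+2M^4V+5M^4Q,
\end{align*}
where we used $m\ge2$ and $M\ge4$. As $Q\le5V$ and $M^4=16^m$, the claim follows.
\end{proof}

\subsection{One rule for all accuracies}

\begin{proof}[Proof of Theorem~\ref{thm:main} part~(1)]
Let $O_t$ and $V_t$ be the optimum and the variation of the first $t$ calls, with $O_0=0$. Both are
nondecreasing and known at call $t$. Let $N_t=\Delta_1\cup\dots\cup\Delta_t$. This set contains
every item that has had a positive rate, and $K(N_t)\le V_t$. While $V_t=0$, the rule resets $N_t$
and pays nothing. Afterwards, a \emph{stage} is a maximal interval of calls on which both
\[
 x=\lceil\log_2(O_t+V_t)\rceil\qquad\text{and}\qquad y=\lceil\log_2V_t\rceil
\]
are constant. On each stage the rule runs a fresh copy of $\pi_m$ with
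$m=2+\lfloor(x-y)/8\rfloor$. At the first call $s$ of the stage it also resets $N_s$.

Regard a stage $\{s,\dots,e\}$ as a session. Its optimum is at most $O_e-O_{s-1}$, and its
variation is at most $K(N_s)+V_e-V_s\le2^y$. Since $16^m\le256\cdot2^{(x-y)/2}$,
Theorem~\ref{thm:param} bounds the cost of the stage by
\[
 \Bigl(1+\frac{80}m\Bigr)(O_e-O_{s-1})+O\bigl(2^{(x+y)/2}\bigr).
\]
Put $U=\OPT+V$ and $\Lambda=\log_2(2U/V)\ge1$. The integer $x+y$ increases from each stage to the
next, so the last terms sum to $O(\sqrt{UV})$. The stages with $2^x\le\sqrt{UV}$ come first, and
their differences $O_e-O_{s-1}$ sum to at most $\sqrt{UV}$. Every other stage has
$x-y\ge\frac12\log_2(U/V)-1$, and hence $m\ge\Lambda/16$. As $\sqrt{UV}=O(U/\Lambda)$, the loss is
$O(U/\Lambda)$. This is the first claim, because $U/\Lambda\le V+\OPT/\log_2(2+\OPT/V)$.

For the second claim, suppose first that $\log_2(2+\OPT/V)\ge c_0/\eps$. Then the loss is at most
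$\eps\,\OPT+c_0V$. Otherwise $\OPT\le2^{c_0/\eps}V$, and the loss is at most
$c_0(1+2^{c_0/\eps})V$.
\end{proof}

\begin{rem}[Drifting rates]\label{rem:drift}
Changes may be weighted by their size. For $x,y\ge0$ let $\dist(x,y)=|x-y|/\max\{x,y\}$, with
$\dist(0,0)=0$. This is a metric, since it equals $1-e^{-|\ln x-\ln y|}$ for positive arguments and
puts $0$ at distance $1$ from them. Let
\[
 V^\circ(S)=\sum_{i\in N}K(\{i\})\sum_{t=1}^T\dist(a_{t-1,i},a_{t,i}).
\]
For each $\eps\in(0,1]$, some rule pays at most $(1+\eps)\OPT+2^{O(1/\eps)}V^\circ$. Indeed, let
$\zeta=\eps/10$. Keep a reference rate for each item, initially $0$, and set it to the true rate
whenever their distance exceeds $\zeta$. By the triangle inequality, the session of reference rates
has variation at most $V^\circ/\zeta$. The cost of any schedule on the two sessions differs by a
factor of at most $1/(1-\zeta)$. Run the rule of Theorem~\ref{thm:main} on the reference rates, and
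use its guarantee with $\zeta$ in place of $\eps$.
\end{rem}

\begin{rem}[Rent on reset calls]\label{rem:other}
Suppose that a reset also pays for the history it clears, as in the main convention of
\cite{schiavo}. With $H=\sum_ta_t(N)$, the cost becomes $C^+_r=C_r+H-h_T(N)$. Adding $N_T$ to the
last reset of $r$ shows that $\OPT+H\le C^+_r+V$ for every $r$. Hence
$C^+_\pi\le C_\pi+H\le(1+\eps)C^+_r+(2^{c_1/\eps}+2)V$, and the upper bound carries over.
\end{rem}

\begin{rem}[Running time on trees]\label{rem:time}
For fixed $m$, a tree price and rational data, $\pi_m$ takes polynomial time per call. The shares
are found by submodular minimization \cite{fujishige}, and at most $|N|$ windows have a nonempty
plan at any time. Each $K_{W,s}$ is a price on the same tree with reduced edge weights. A plan
assigns to each edge the set of ends of children at which the edge is bought, and this set must be
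contained in that of the edge above. There are at most $2^{M^2}$ such sets, so dynamic programming
on the tree finds the plan.
\end{rem}

\section{Sharpness}\label{sec:sharp}

We now prove part~(2) of Theorem~\ref{thm:main}. Let $n\ge2$ be even and $L_0>0$. The items are
$0,\dots,n$. Put $\omega_0=\omega_n=1$ and $\omega_j=2$ otherwise, and define
\[
 L_j=6^{j/2}L_0,\qquad K(X)=\sum_{j\le\max X}\omega_jL_j\quad(X\ne\emptyset),\qquad
 \alpha_j=\frac{2\omega_j}{L_j}.
\]
This is the price of a weighted path. We first describe the good schedules for the constant rates
$\alpha_j$, and then perturb the rate of item $0$.

Call a schedule \textbf{nested} if each $r_t$ is empty or of the form $\{0,\dots,j\}$, and $r_T=N$.
For given $T$, any rule can be made to produce nested schedules at an extra cost of at most $K(N)$.
In a nested schedule, the resets of item $j$ cut the session into \textbf{$j$-cycles}, each ending
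with a reset. The \textbf{size} of a $j$-cycle $J$ is $|J|/L_j$, and its \textbf{children} are the
$(j-1)$-cycles that it contains. Charge the term $\omega_jL_j$ of the price to item $j$. At the
rates $\alpha_j$, a $j$-cycle $J$ of size $x$ then costs
\[
 \omega_jL_j+\frac{\alpha_j|J|(|J|-1)}2=\omega_jL_j(1+x^2)-\frac{\omega_j|J|}{L_j}.
\]
For $j\ge1$ and a $j$-cycle $J$ whose children have sizes $x_1,\dots,x_d$, let $s=\sum_ix_i$. Then
$J$ has size $s/\sqrt6$. Define
\[
 \Psi(J)=\sqrt6+\frac{s^2}{\sqrt6}+d+\sum_{i=1}^dx_i^2-\gamma s,\qquad
 \gamma=2\sqrt{2+5/\sqrt6}<5 .
\]
Thus $L_j(1+s^2/6)+L_{j-1}\sum_i(1+x_i^2)=L_{j-1}\Psi(J)+\gamma|J|$. Each $j$-cycle appears
$\omega_j$ times in these expressions, as a parent or as a child. So the cost of a nested schedule
at the rates $\alpha_j$ is
\begin{equation}\label{eq:base}
 fT+\mathcal E,\qquad\text{where}\quad f=n\gamma-\sum_{j=0}^n\frac{\omega_j}{L_j}
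 \quad\text{and}\quad\mathcal E=\sum_{j=1}^n\ \sum_{j\text{-cycles }J}L_{j-1}\Psi(J).
\end{equation}

Let $u=(2/3)^{1/4}$, $v=(3/2)^{1/4}$ and $\delta=10^{-5}$. Note that $\frac15<v-u<\frac14$ and
$2<u+v<3$. A $j$-cycle with $j\ge1$ is \textbf{regular} if its size differs from one of $u,v$ by
less than $\delta$, and the size of each child differs from the other one by less than $\delta$.

\begin{lem}\label{lem:rigid}
We have $\Psi\ge0$. It vanishes exactly for a cycle of size $u$ with two children of size $v$, and
for a cycle of size $v$ with three children of size $u$. There is an absolute constant $c>0$ such
that every cycle that is not regular satisfies $\Psi\ge c\sum_i(x_i+x_i^2)$.
\end{lem}

\begin{proof}
Regard $\Psi$ as a function of $d\ge1$ and $x_1,\dots,x_d\ge0$. We have
\[
 \Psi+\gamma s\ \ge\ (\sqrt6+d)+s^2\Bigl(\frac1{\sqrt6}+\frac1d\Bigr)
 \ \ge\ 2s\sqrt{2+\frac{d+6/d}{\sqrt6}}\ \ge\ \gamma s .
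\]
Equality holds throughout exactly when the $x_i$ are equal, $s^2=\sqrt6\,d$ and $d\in\{2,3\}$. These
are the two stated shapes.

Since $\gamma<5$ and $s^2/\sqrt6-6s\ge-23$, we have $\Psi\ge d+\sum_i(x_i+x_i^2)-23$. This gives the
last claim, with $c=\frac12$, when $d+\sum_i(x_i+x_i^2)\ge46$. The shapes that are not regular and
satisfy $d+\sum_i(x_i+x_i^2)\le46$ form finitely many compact sets, on which $\Psi$ is continuous
and positive.
\end{proof}

We now define a random session. Let $q=180^2$ and $\eta=\min\{c/8,1/2\}$. For positive integers $D$
and $R$ to be chosen, let $T=RqD$, and choose $L_0$ so that $(u+v)L_n=qD$. Divide the calls into
\textbf{blocks} of length $D$, and draw independent uniform signs $\sigma_b$. In block $b$, item $0$
has rate $\alpha_0(1+\eta\sigma_b)$. Each item $j\ge1$ has rate $\alpha_j$ throughout.

Fix a nested schedule. For a call $t$, let $t^-$ and $t^+$ be the first and last calls of its
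$0$-cycle. If the $n$-cycle of $t$ is regular, let $z(t)$ be the one of $u,v$ that is close to its
size. Otherwise let $z(t)=1$. With the sums taken over the calls of block $b$, put
\[
 X_b=\alpha_0\sum_t(t^+-t),\qquad Y_b=\alpha_0\sum_t(t-t^-),\qquad Z_b=\sum_tz(t).
\]
The increment of item $0$ at call $t$ pays rent $t^+-t$ times. So by \eqref{eq:base}, the cost of
the schedule on the random session is
\begin{equation}\label{eq:perturbed}
 fT+\mathcal E+\eta\sum_b\sigma_bX_b .
\end{equation}
The next lemma says that the fastest item follows the slowest one, unless the schedule pays for it
in $\mathcal E$.

\begin{lem}\label{lem:signal}
Let $\xi=\delta+1/L_0+8L_0/D$. Every nested schedule satisfies the following.
\begin{enumerate}[nosep]
\item Both $\sum_b|X_b-Z_b|$ and $\sum_b|Y_b-Z_b|$ are at most $\xi T+4\mathcal E/c$. If all
      $j$-cycles with $j\ge1$ are regular, both are at most $\xi T$.
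\item $\sum_{b\ge2}|Z_b-Z_{b-1}|\le3T/q$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The argument is the same for $X$ and $Y$. A $0$-cycle $J$ of size $x$ contributes
$|J|(x-1/L_0)$ to $\sum_bX_b$ and at most $2|J|$ to $\sum_bZ_b$. So it contributes at most
$|J|(x+2)$ to $\sum_b|X_b-Z_b|$. Call $J$ \emph{good} if its $n$ ancestors are all regular. Then the
sizes along the chain of ancestors are alternately close to $u$ and to $v$. Since $n$ is even,
$|x-z(t)|<\delta$ on $J$.

A good cycle inside one block therefore contributes at most $|J|(\delta+1/L_0)$. At most $T/D$ good
cycles meet more than one block, and each contributes at most $4|J|\le8L_0$. So the good cycles
contribute at most $\xi T$.

If the parent of $J$ is not regular, then $J$ contributes at most $2L_0(x+x^2)$. By
Lemma~\ref{lem:rigid}, these contributions total at most $2/c$ times the terms of $\mathcal E$ with
$j=1$. Any remaining $J$ has $x\le2$, contributes at most $4|J|$, and lies in a $j$-cycle $J'$ with
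$j\ge2$ that is not regular. Such a cycle has length $L_{j-1}s\le L_{j-1}\Psi(J')/c$. So these
contributions total at most $4/c$ times the other terms of $\mathcal E$.

(2) There are at most $2T/L_n$ regular $n$-cycles. So $z$ has at most $4T/L_n$ jumps, each of height
at most $\frac14$. Hence $\sum_{t>D}|z(t)-z(t-D)|\le DT/L_n=(u+v)T/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} part~(2)]
We first bound the cost of a randomized rule $\pi$ from below. Make its schedule nested. The
quantity $Y_{b-1}$ is determined before block $b$ begins, so $\E[\sigma_bY_{b-1}]=0$. By
Lemma~\ref{lem:signal} and $Z_1\le2D$,
\[
 \sum_b\sigma_bX_b\ \ge\ \sum_{b\ge2}\sigma_bY_{b-1}-2D-2\xi T-\frac{8\mathcal E}c-\frac{3T}q .
\]
Since $\mathcal E\ge0$ and $\eta\le c/8$, formula \eqref{eq:perturbed} gives
\begin{equation}\label{eq:online}
 \E\,C_\pi\ \ge\ fT-\eta\Bigl(2\xi+\frac3q\Bigr)T-2D-K(N).
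\end{equation}

Next we build a schedule with hindsight, assuming $1/L_0<\delta$. Divide the session into $R$
\emph{rounds} of $q$ blocks. A round has length $(u+v)L_n$. View it as a real interval, and split it
into an $n$-cycle of size $u$ and one of size $v$, in either order. Recursively, split each cycle of
size $u$ into two children of size $v$, and each cycle of size $v$ into three children of size $u$.
Then round all endpoints down to integers. The size of a $j$-cycle changes by less than $1/L_j$, so
all $j$-cycles with $j\ge1$ are regular, and each has $\Psi=O(1/L_{j-1})$. There are at most
$2T/L_j$ of them at level $j$. So $\mathcal E\le c'T/L_0$ for an absolute constant $c'$.

In each round the two orders give vectors $(Z_b)$ and $(Z'_b)$, which differ by $(v-u)D\ge D/5$ on
each of the first $q/3$ blocks, because $u/(u+v)>\frac13$. Choose the order with the smaller value
of $\sum_b\sigma_bZ_b$ over the round. Khintchine's inequality, in the form
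$\E|\sum_b\sigma_bw_b|\ge\|w\|_2/\sqrt3$, shows that the expectation of the smaller value is
\[
 -\frac12\,\E\Bigl|\sum_b\sigma_b(Z_b-Z'_b)\Bigr|\ \le\ -\frac{D\sqrt q}{30}.
\]
By \eqref{eq:perturbed} and Lemma~\ref{lem:signal}(1),
\begin{equation}\label{eq:offline}
 \E\,\OPT\ \le\ fT+\frac{c'T}{L_0}+\eta\xi T-\frac{\eta T}{30\sqrt q}.
\end{equation}

It remains to choose the parameters. We have $\frac1{30\sqrt q}-\frac3q=\frac1{10800}>9\delta$.
Subtracting \eqref{eq:offline} from \eqref{eq:online} therefore gives
\[
 \E[C_\pi-\OPT]\ \ge\ 6\delta\eta T-\frac{(3\eta+c')T}{L_0}-\frac{24\eta L_0T}D-2D-K(N).
\]
Fix an absolute constant $L>1/\delta$ with $(3\eta+c')/L\le\delta\eta$. Let
$D=\lceil(u+v)6^{n/2}L/q\rceil$. For all large $n$ we then have $L\le L_0\le2L$ and
$24L_0/D\le\delta$. Take $R$ so large that $2D+K(N)\le\delta\eta T$ and $K(N)\le L_0T/D$. With the
absolute constant $\kappa=\delta\eta$, we obtain for all large $n$
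\begin{equation}\label{eq:loss}
 \E[C_\pi-\OPT]\ge\kappa T,\qquad\E\,\OPT\le6nT .
\end{equation}
After the first call only item $0$ changes, at most once per block, and its price is $L_0$. So every
outcome of the signs satisfies
\[
 V\le K(N)+\frac{L_0T}D\le\frac{2L_0T}D\le q\,6^{-n/2}\,T .
\]

Given a small $\eps$, let $n$ be the largest even integer with $n\le\kappa/(12\eps)$. By
\eqref{eq:loss}, some outcome $S$ has
\[
 \E\,C_\pi(S)-(1+\eps)\OPT(S)\ \ge\ \frac{\kappa T}2\ \ge\ \frac{\kappa}{2q}\,6^{n/2}\,V(S).
\]
The coefficient of $V(S)$ is $2^{\Omega(1/\eps)}$, as required.
\end{proof}

\begin{rem}[Ratio exactly one]\label{rem:exact}
These sessions have $P\le T/D$ runs, and $K(N)\le4L_n\le2qD$. By \eqref{eq:loss}, every randomized
rule has expected loss at least $\frac{\kappa}{2q}P\,K(N)$ on one of them. So
Proposition~\ref{prop:global} is optimal up to a constant factor, even when the only item that
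changes has price at most $6^{-n/2}K(N)$. In particular, the factor $1+\eps$ in
Theorem~\ref{thm:main} cannot be removed at the cost of any absolute constant in front of $V$.
\end{rem}

\section{Is submodularity needed?}\label{sec:cover}

Under a submodular price, adding an item to a set lowers the marginal price of all the others
\emph{together} by at most the price of that item. Under a set cover price, an item that is reset
many times can give a different item a free reset each time. This is enough to rule out a local
price of change.

\begin{thm}[Set cover]\label{thm:cover}
For every $\Gamma>0$ there is a price, given by a set cover instance with sets of size two and unit
costs, such that for every randomized rule $\pi$ some session $S$ satisfies
\[
 \E\,C_\pi(S)>1.01\,\OPT(S)+\Gamma\,V(S).
\]
\end{thm}

\begin{proof}
The items are $0,\dots,n$ and the sets are $\{0,i\}$ for $1\le i\le n$. So
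$K(X)=\max\{|X\setminus\{0\}|,1\}$ for $X\ne\emptyset$. Let $L$ be a multiple of $4$. Below, $o(1)$
refers to $L\to\infty$ with $n$ fixed. The items $1,\dots,n$ have rate $2/L^2$ throughout. The
session has $n$ rounds. Each round starts with a \emph{quiet} part, in which item $0$ has rate $0$.
This part has $5L/4$ or $2L$ calls, with equal probabilities and independently across rounds. It is
followed by a \emph{busy} part of $n$ calls, in which item $0$ has rate $1$. Thus $V\le3n$.

Every schedule pays at least $1$ at each busy call, as a price or as the rent of item $0$. In a
quiet part, charge $1$ to an item $i\ge1$ for each of its resets. If $j$ resets cut the part into
pieces of lengths $x_0L,\dots,x_jL$, the item pays at least $j+\sum_\ell x_\ell^2-o(1)$.

With hindsight, reset $\{0,i\}$ at the $i$-th call of each busy part. Make no reset in a short quiet
part, and reset all items in the middle of a long one. Up to $o(1)$, an item then pays
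$\frac{25}{16}$ in a short quiet part and $3$ in a long one, and a busy part costs $n$. Hence
$\E\,\OPT\le\bigl(\frac{105}{32}+o(1)\bigr)n^2$.

Up to $o(1)$, every schedule pays at least these amounts. A rule must moreover decide whether to
reset item $i$ in the first $5L/4$ calls of a quiet part before it learns the length. If it does,
the item pays at least $1+\frac{25}{32}$ in a short part, an excess of $\frac7{32}$. If it does not,
the item pays at least $1+\frac{25}{16}+\frac9{16}$ in a long part, an excess of $\frac18$. So the
expected excess is at least $\frac1{16}-o(1)$ for each item and round, and
$\E\,C_\pi\ge\bigl(\frac{107}{32}-o(1)\bigr)n^2$. For $L$ large this gives
$\E[C_\pi-1.01\,\OPT]\ge n^2/40$, which exceeds $3\Gamma n$ when $n>120\,\Gamma$.
\end{proof}

We leave three questions. The path of Section~\ref{sec:sharp} has depth of order $1/\eps$. Is the
coefficient of $V$ polynomial in $1/\eps$ on trees of bounded depth, and in particular for joint
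replenishment? Is there a constant $\rho$ such that every price, submodular or not, admits a rule
that pays at most $\rho\,\OPT+O(V)$? Does Theorem~\ref{thm:main} extend to rents that are not linear
in the waiting time?

\end{document}
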